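\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Planar NAE 3-SAT with Negations and Few Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A NAE 3-SAT formula is planar if its clause-variable incidence graph (SAT graph) is planar. Hasan, Mondal and Rahman showed that if such a formula is positive and its SAT graph is 3-connected, then it has a satisfying assignment that can be found in linear time. We study planar formulas with three distinct variables in every clause, allowing negations and assuming no connectivity. A \emph{conflict} is a 4-cycle of the SAT graph that carries an odd number of negations, so a positive formula has none. We prove that every such formula with at most five conflicts is satisfiable, and we find a satisfying assignment in deterministic linear time. The number five is best possible, even for 3-connected SAT graphs. For a formula of size $n$ with $k$ conflicts, we decide satisfiability in $O((k+1)n)$ time and show that some assignment violates at most $\lfloor k/6\rfloor$ clauses. This bound is attained whenever $k$ is a multiple of six. Our algorithm also yields a linear-time, correspondence-coloring version of Thomassen's theorem that planar graphs can be colored from lists of size two without monochromatic triangles.
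\end{abstract}

\section{Introduction}

An instance of \emph{Not-All-Equal (NAE) 3-SAT} is a collection of clauses over Boolean variables. Unless stated otherwise, every clause in this paper consists of three literals on three distinct variables. An assignment \emph{satisfies} a clause if it makes one of its literals true and another false, and \emph{violates} the clause otherwise. Deciding whether all clauses can be satisfied is NP-complete, even for \emph{positive} formulas, which have no negated literals~\cite{Schaefer}.

The \emph{SAT graph} of a formula joins every clause to the variables occurring in it. The formula is \emph{planar} if this graph is planar. We write $n$ for the number of its vertices. Moret~\cite{Moret} reduced planar NAE 3-SAT to planar maximum cut, which can be solved in $O(n^{1.5}\log n)$ time~\cite{SWK}. The problem also reduces to perfect matching~\cite{DK,KKR}, so a recent preprint on matching in general graphs~\cite{OpenAI} gives a randomized algorithm with running time $n^{1+o(1)}$.

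More is known for positive formulas. The main theorem of Hasan, Mondal and Rahman~\cite{HMR} states that a positive planar formula with a 3-connected SAT graph is always satisfiable and can be solved in linear time. Connectivity is not needed for satisfiability. Darmann, D\"ocker and Dorn~\cite[Theorem~4.4]{DDD} deduce this from an argument of Pilz~\cite{Pilz}. In graph terms, a plane triangulation can be 2-colored without a monochromatic face in linear time~\cite{BKL}, by means of a perfect matching in its cubic dual~\cite{BBDL}. The generalization closest to our work is due to Thomassen~\cite{Tho08}: if every vertex of a planar graph has a list of two colors, then the colors can be chosen so that no triangle is monochromatic.

Positivity cannot simply be dropped. The formula
\begin{equation}\label{eq:cube}
(x_2,x_3,x_4),\quad(\overline{x_1},x_3,\overline{x_4}),\quad
(\overline{x_1},\overline{x_2},x_4),\quad(\overline{x_1},x_2,\overline{x_3})
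\end{equation}
is unsatisfiable, and its SAT graph is the cube. We therefore ask which negations can be allowed.

A \emph{conflict} consists of two clauses and two variables common to them, such that the variables have the same sign in one clause and opposite signs in the other. Equivalently, it is a 4-cycle of the SAT graph with an odd number of negations. Formula~\eqref{eq:cube} has six conflicts. A formula without conflicts may have arbitrarily many negations. In general it cannot be made positive by negating variables and whole clauses, because its longer cycles may carry an odd number of negations.

\paragraph{Contributions:} We remove both the positivity and the 3-connectivity hypotheses from the theorem of~\cite{HMR}, replace them by an optimal bound on the number of conflicts, and keep the linear running time.

\begin{enumerate}
\item Every planar NAE 3-SAT formula with at most five conflicts is satisfiable, and a satisfying assignment can be found in linear time (Theorem~\ref{th:main}). For $k$ conflicts, satisfiability can be decided in $O((k+1)n)$ time (Theorem~\ref{th:decide}).

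\item Every signed planar simple graph can be switched in linear time so that no triangle has three negative edges (Theorem~\ref{th:signed}). This extends Thomassen's theorem to correspondence coloring (Corollary~\ref{cor:dp}). We know of no earlier linear-time algorithm, even for the list version.

\item A planar formula with $k$ conflicts has an assignment that violates at most $\lfloor k/6\rfloor$ clauses (Theorem~\ref{th:sixth}). For every positive multiple $k$ of six, a formula with a 3-connected SAT graph attains this bound (Theorem~\ref{th:tight}). We also characterize the unsatisfiable planar formulas (Theorem~\ref{th:char}).

\item A positive formula is satisfiable if it is planar and has at most two clauses of size two, or if all clauses have size three and its SAT graph can be drawn with at most two crossings. Both bounds are optimal (Corollaries~\ref{cor:short} and~\ref{cor:cross}).
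\end{enumerate}

The main new ingredient is the linear-time algorithm of Theorem~\ref{th:signed}. It uses an induction on the outer boundary, in the tradition of Thomassen~\cite{Tho94,Tho08}, controlled by a weight that is kept at most five. Theorems~\ref{th:sixth} and~\ref{th:char} are short applications of classical results on cuts and matchings.

Section~\ref{sec:pre} collects definitions and tools. Section~\ref{sec:free} treats signed graphs and formulas without conflicts, and Section~\ref{sec:conf} proves the main theorem. Section~\ref{sec:unsat} studies unsatisfiable formulas, Section~\ref{sec:pos} returns to positive formulas, and Section~\ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:pre}

Truth values are $0$ and $1$. For a statement $A$, we let $[A]$ be $1$ if $A$ holds and $0$ otherwise. Graphs are simple unless we call them multigraphs. Our algorithms are deterministic and run on a word RAM.

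A \emph{corner} of a clause is a pair of its literals. The corner is \emph{like-signed} if both literals are positive or both are negated. It is \emph{tied} under an assignment if both literals receive the same value. A satisfied clause has exactly one tied corner and a violated clause has three. Hence an assignment that violates $v$ out of $m$ clauses has exactly
\begin{equation}\label{eq:count}
m+2v
\end{equation}
tied corners.

Let $G$ be a plane SAT graph. The corners of a clause correspond to the three angles at its vertex, so every corner lies in one face of $G$. Replace every clause vertex by a triangle on its variables, drawn closely around its three edges. This gives a plane multigraph $Q$, the \emph{corner graph}, with one edge for each corner. The faces of $Q$ are the clause triangles and the faces of $G$.

A face of $G$ is \emph{odd} if it contains an odd number of like-signed corners. Under any assignment, the set of tied corners is the symmetric difference of the set of like-signed corners and the cut of $Q$ between true and false variables. A cut meets the boundary of each face of $Q$ in an even number of edges. This proves the following.

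\begin{lemma}\label{lem:parity}
Under every assignment, a face of a plane SAT graph contains an odd number of tied corners if and only if the face is odd.
\end{lemma}

A \emph{signed graph} is a graph with a label $\sigma(e)\in\{0,1\}$ on each edge. Under an assignment $\varphi$ of values to the vertices, an edge $uv$ is \emph{bad} if $\varphi(u)+\varphi(v)\equiv\sigma(uv)\pmod 2$, and \emph{good} otherwise. Changing the value of one end exchanges good and bad. A triangle is \emph{bad} if all three of its edges are bad. In the usual terminology, an assignment is a switching, and the bad edges are the negative edges after switching.

We use four known results.

\begin{lemma}[Kant~\cite{Kant}]\label{lem:kant}
A plane triangulation with at least four vertices can be split along its separating triangles in linear time. The resulting \emph{blocks} are triangulations with at least four vertices, without separating triangles, and of linear total size. They form a rooted tree in which the outer triangle of each non-root block is an inner face of its parent.
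\end{lemma}

\begin{lemma}[Dietz and Sleator~\cite{DS}]\label{lem:order}
A list can be maintained so that inserting an element after a given element, and deciding which of two elements comes first, take constant time.
\end{lemma}

\begin{lemma}[Gabow and Tarjan~\cite{GT}]\label{lem:aug}
Given a graph and a matching that is not perfect, one can in linear time either find a larger matching or conclude that the graph has no perfect matching.
\end{lemma}

\begin{lemma}[Seymour~\cite{Sey}; Barahona and Mahjoub~\cite{BM}]\label{lem:cut}
Let $E$ be the edge set of a planar graph. A vector $x\in[0,1]^E$ is a convex combination of incidence vectors of cuts (the empty cut included) if and only if
\[
\sum_{e\in A}(1-x_e)+\sum_{e\in C\setminus A}x_e\ge 1
\]
for every cycle $C$ and every $A\subseteq C$ of odd size.
\end{lemma}

\section{Planar NAE 3-SAT without Conflicts}\label{sec:free}

Suppose that a planar formula has no conflicts. Then parallel edges of $Q$ are tied under exactly the same assignments. Merging them gives a signed planar graph whose bad edges are the tied corners, and a violated clause gives a bad triangle. Such formulas are therefore solved by the following theorem.

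\begin{theorem}\label{th:signed}
Every signed planar graph has an assignment without a bad triangle, and such an assignment can be found in linear time.
\end{theorem}

We first prove a version that concerns only facial triangles but allows conditions on the outer boundary.

\subsection{Patches}

A \emph{patch} is a signed plane graph that is either a single edge, or is 2-connected with all inner faces triangles. The edges of its outer boundary walk are its \emph{sides}. A single edge counts as two sides, so every outer vertex lies on exactly two sides. A patch carries the following additional data.
\begin{itemize}
\item Every side specifies a value for each of its two ends, called the \emph{wish} of that vertex on that side.
\item Some outer vertices are \emph{pinned} to prescribed values.
\end{itemize}
A side is \emph{satisfied} if its edge is good or at least one of its ends receives its wish on that side. A \emph{solution} of the patch is an assignment that respects the pins, satisfies all sides, and has no bad inner face.

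The \emph{weight} of an outer vertex with wishes $a$ and $b$ is
\begin{equation}\label{eq:weight}
\begin{cases}
[a\ne b] & \text{if the vertex is not pinned,}\\
2+[a\ne t]+[b\ne t] & \text{if it is pinned to } t.
\end{cases}
\end{equation}
An unpinned vertex of weight one is \emph{mixed}. Changing one wish changes the weight of a vertex by one. Pinning an unpinned vertex to one of its own wishes raises its weight by two. The weight of a patch is the total weight of its outer vertices.

\begin{lemma}\label{lem:patch}
Every patch of weight at most five has a solution, which can be found in linear time.
\end{lemma}

The proof uses three operations: prescribing the values on a side, splitting a chain of patches, and peeling a pinned vertex.

\subsection{Operations on Patches}

\begin{lemma}\label{lem:prescribe}
Let $zy$ be a side of a 2-connected patch, where $z$ and $y$ are not pinned. Let $\zeta$ and $\eta$ be values for $z$ and $y$, and let $d$ be the number of true statements among the following:
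\begin{itemize}
\item $\zeta$ differs from the wish of $z$ on its other side;
\item $\eta$ differs from the wish of $y$ on its other side;
\item the values $\zeta,\eta$ make $zy$ bad.
\end{itemize}
Then we can replace the wishes on $zy$, pin $z$, and possibly pin $y$, so that every solution gives $z$ and $y$ the values $\zeta$ and $\eta$, and these two vertices have total weight $3+d$.
\end{lemma}
\begin{proof}
If the values make $zy$ bad, we take them as the wishes on $zy$ and pin both vertices to them. The total weight is $4+(d-1)$.

Otherwise, we give $z$ the wish $1-\zeta$ and $y$ the wish $\eta$ on $zy$, and we pin only $z$, to $\zeta$. The side $zy$ is then satisfied exactly when $y$ has value $\eta$. By~\eqref{eq:weight}, the total weight is $3+d$.
\end{proof}

\textbf{Chains:} A \emph{chain} is a sequence of patches $D_1,\dots,D_s$ in which consecutive patches $D_i,D_{i+1}$ share exactly one vertex $y_i$, outer in both, and non-consecutive patches are disjoint. We call $y_i$ a \emph{joint}. We require that its wishes are $l_i,g_i$ in $D_i$ and $g_i,r_i$ in $D_{i+1}$, with a common value $g_i$. A joint is either unpinned in both patches or pinned to the same value in both. A solution of the chain is an assignment that solves every $D_i$.

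The weight $\omega_i$ of the joint $y_i$ is given by~\eqref{eq:weight} applied to $l_i$ and $r_i$. Let $a_i$ be the total weight of the outer vertices of $D_i$ that are not joints. The weight of the chain is $a_1$ if $s=1$. If $s\ge2$, it is
\[
\max(1,a_1)+\sum_{i=2}^{s-1}a_i+\max(1,a_s)+\sum_{i=1}^{s-1}\omega_i .
\]

\begin{lemma}\label{lem:chain}
A chain of weight at most five can be solved by solving each of its patches once, in a suitable order and with additional pins on joints, so that every patch has weight at most five when it is solved.
\end{lemma}
\begin{proof}
We use induction on $s$, the case $s=1$ being trivial. Split the chain at $y=y_1$ into the left part $D_1$ and the right part $D_2,\dots,D_s$. Write the weight of the chain as $L+\omega_1+R$, where $L=\max(1,a_1)$. Then $1\le L,R\le4$. If $y$ has weight $c$ as a vertex of $D_1$ and weight $c'$ as a vertex of $D_2$, then the two parts have weights at most
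\[
L+c\qquad\text{and}\qquad R+\max(1,c').
\]

If $y$ is pinned, then $c,c'\le\omega_1+1$. Both parts have weight at most five, and we solve them independently.

Suppose that $y$ is not pinned. Put $\alpha=[l_1\ne g_1]$ and $\beta=[r_1\ne g_1]$, so that $\omega_1=|\alpha-\beta|$. While $y$ is unpinned we have $c,c'\le1$, so either part can be solved first. If $y$ is later pinned to an arbitrary value, then $c\le4-\alpha$ and $c'\le4-\beta$.

If $L\le1+\alpha$, we solve the right part, pin $y$ to the value it received, and solve the left part. If $R\le1+\beta$, we do the same in the opposite order. If neither inequality holds, then
\[
5\ge L+R+\omega_1\ge4+\alpha+\beta+|\alpha-\beta|.
\]
This forces $\alpha=\beta=0$ and $L,R\le3$. We pin $y$ to $g_1$, which gives $c=c'=2$, and solve the parts independently.
\end{proof}

\textbf{Peeling:} Let $D$ be a 2-connected patch with a vertex $z$ pinned to $t$. Let $u$ and $w$ be the predecessor and successor of $z$ on the clockwise boundary. The neighbors of $z$, in their order around $z$, form a path $P$ from $u$ to $w$. The boundary without $z$ is another path $B$ from $u$ to $w$. By planarity, the common vertices $u=y_0,y_1,\dots,y_s=w$ of these paths appear in the same order on both.

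Thus $D-z$ is the union of graphs $D_1,\dots,D_s$, where $D_i$ is bounded by the subpaths of $P$ and $B$ from $y_{i-1}$ to $y_i$. If these subpaths coincide, $D_i$ is a single edge. We turn this sequence into a chain as follows.

For $v\in P$, let $g(v)$ be the value of $v$ that makes $zv$ good when $z$ has value $t$. On the sides along $P$, every vertex $v$ gets the wish $g(v)$. Such a side $vv'$ is satisfied exactly when the face $zvv'$ is not bad. The sides along $B$ keep their wishes, and existing pins are kept. For a joint $y_i$ we thus have $g_i=g(y_i)$, while $l_i$ and $r_i$ are its wishes in $D$.

It remains to account for the deleted sides $zu$ and $zw$. For $x\in\{u,w\}$ put
\[
\delta_x=1+[\,t\text{ differs from the wish of $z$ on $zx$}\,].
\]
The weight of $z$ is $\delta_u+\delta_w$. If $\delta_x=2$ and the wish of $x$ on $zx$ is $g(x)$, then the side $zx$ requires $x$ to have value $g(x)$, and we pin $x$ to this value. In every other case the side is satisfied for both values of $x$.

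We say that a \emph{clash} occurs if $x$ is to be pinned but is already pinned to the opposite value. Then both $z$ and $x$ have weight at least three in $D$. If there is no clash, the chain has two properties.
\begin{enumerate}
\item[(P1)] A solution of the chain, together with the value $t$ for $z$, is a solution of $D$.
\item[(P2)] The weight of $x\in\{u,w\}$ increases by at most $\delta_x$. All other vertices of $B$, including the joints, keep their weights. The new outer vertices have weight zero.
\end{enumerate}
For the first claim of (P2), note that if $x$ gets no new pin, then at most one of its wishes changes. If it gets a new pin, then $\delta_x=2$, its wishes do not change, and it is pinned to one of them.

\subsection{Solving a Patch}

\noindent\textbf{Proof of Lemma~\ref{lem:patch}.}
Let $D$ have weight $W\le5$. We use induction on the number of inner faces, and analyze the running time afterwards.

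Suppose that $D$ is a single edge. If at most one end is pinned, we make the edge good. If both ends are pinned, then at most one of the four wishes is unmet, so both sides are satisfied. From now on $D$ is 2-connected.

\medskip
\textbf{Case 1 (some vertex $z$ is pinned).} We peel $z$. There is no clash because $W\le5$. By (P2), the weight $\delta_u+\delta_w$ of $z$ pays for the increases at $u$ and $w$. Since $\delta_u,\delta_w\ge1$, it also pays for the two maxima in the weight of the chain. The chain therefore has weight at most $W$. We finish by Lemma~\ref{lem:chain}, induction and (P1).

\medskip
\textbf{Case 2 (no vertex is pinned).} If $W=0$, we pin an outer vertex to its wish and apply Case~1. Otherwise, let $u$ be a mixed vertex, let $z$ be its clockwise successor, and let $t$ be the wish of $z$ on $zu$. Define $w$, $B$, $g$ and $y_1,\dots,y_{s-1}$ as if we were peeling $z$ with value $t$.

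If the wish of $u$ on $zu$ equals $g(u)$, then every assignment satisfies this side. Indeed, when both ends miss their wishes, the edge is good. We may then reverse this wish of $u$, which lowers $W$ by one, and start again. This happens at most five times. So we assume that the wish of $u$ on $zu$ differs from $g(u)$. Since $u$ is mixed, its other wish is $g(u)$.

Call a joint $y_i$ \emph{quiet} if $u$ is the only mixed vertex that strictly precedes $y_i$ on $B$. The quiet joints form an initial segment $y_1,\dots,y_q$, where $0\le q\le s-1$.

\smallskip
\textbf{Case 2a ($l_i=g_i$ for every quiet joint).} We pin $z$ to $t$ and peel it. There is no clash, as no other vertex was pinned. The weight of $u$ drops from one to zero. Before it was pinned, $z$ had weight $\delta_w-1$.

Consider the chain $D_{q+1},\dots,D_s$. If $q\ge1$, then $y_q$ is an ordinary vertex of this chain, with wishes $g_q=l_q$ and $r_q$, so it has the same weight as in $D$. If the chain has at least two patches, then $y_{q+1}$ is not quiet. Its first patch then contains a mixed vertex that is not a joint of this chain, and so the first maximum adds nothing. By (P2), the chain has weight at most
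\[
W-1-(\delta_w-1)+\delta_w=W .
\]
We solve it by Lemma~\ref{lem:chain} and induction.

Each of the patches $D_1,\dots,D_q$ has weight zero. Indeed, $l_i=g_i$ for $i\le q$, we have $r_i=l_i$ for $i<q$, and none of their other vertices is mixed. For $i=q,\dots,1$, we pin $y_i$ to the value it has received and solve $D_i$, which then has weight at most four. By (P1) we obtain a solution of $D$.

\smallskip
\textbf{Case 2b ($l_i\ne g_i$ for some quiet joint).} Let $y=y_i$ be the first such joint. We do not pin $z$ yet. The chord $zy$ splits $D$ into two smaller 2-connected patches: $D'$, which contains $u$, and $D''$. Each has $zy$ as a new side.

On the new side of $D''$ we give $z$ the wish $t$ and $y$ the wish $l_i$. Both vertices keep their weights, so $D''$ has weight at most $W-1$. We solve $D''$. Let $\zeta$ and $\eta$ be the resulting values of $z$ and $y$, and consider the three statements
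\[
\zeta\ne t,\qquad \eta\ne l_i,\qquad zy\text{ is bad}.
\]
For $(\zeta,\eta)=(t,l_i)$ only the third holds, because $l_i\ne g(y)$. Changing either value reverses exactly two of the statements. Hence an odd number of them hold. They do not all hold, since the new side of $D''$ is satisfied. So exactly one holds.

In $D'$, the wishes of $z$ and $y$ on their old sides are $t$ and $l_i$. We can therefore apply Lemma~\ref{lem:prescribe} to $D'$ with $d=1$. Since $y$ is quiet, the only other vertex of positive weight in $D'$ is $u$. Thus $D'$ has weight $4+1=5$, and we solve it by Case~1, peeling $z$. The two solutions agree on $z$ and $y$. Every side and every inner face of $D$ belongs to $D'$ or $D''$, so their union solves $D$.

\medskip
\textbf{Running time.} The cyclic adjacency lists of the input are never changed. A patch is represented by a cyclic doubly linked list with one record for each outer vertex, holding its two sides, its wishes and its pin. The edges of the patch at an outer vertex are those between its two sides in its adjacency list. We also list the at most five records of positive weight.

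Every outer vertex of the current patch points to its record. Its inner vertices have never been outer and have no pointer, so we recognize a joint in constant time. A patch shares at most two vertices with the other patches created in the same step. These vertices get new records, and their pointers are reset when work on the patch begins. All other existing records are reused.

Finally, we use Lemma~\ref{lem:order} to keep one global list of all vertices that have become outer. It starts as the clockwise boundary of the input. When $z$ is peeled, we insert the new outer vertices directly after $z$, in their order on $P$. The clockwise boundary order of every patch then agrees with the cyclic order of this list. With $O(1)$ comparisons per joint we can thus tell which vertices of positive weight precede it on $B$. This determines whether the joint is quiet, the lists of positive weight for the new patches, and the numbers needed in Lemma~\ref{lem:chain}.

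In Cases~1 and~2a, the work outside the recursive calls is therefore proportional to the number of inner faces at $z$, and peeling removes these faces. In Case~2b we scan the edges at $z$ starting from $zu$, and we stop at $zy$. This work is proportional to the number of inner faces of $D'$ at $z$, and these are removed when $z$ is peeled from $D'$. A call on a single edge is charged to the peeling that created it. Every inner face is removed once, so the total time is linear. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:signed}.}
We may assume that the graph has at least four vertices. In linear time we embed it and extend it to a simple triangulation, with arbitrary labels on the new edges. We then split it into blocks by Lemma~\ref{lem:kant}. Every triangle of the graph is a face of some block.

Assign values to the outer triangle of the root so that one of its edges is good, and process the blocks from the root downwards. When we reach a block $T$, exactly its outer vertices $r,z,y$ have values, and its outer triangle is not bad.

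The graph $T-r$ is 2-connected and is bounded by the cycle of neighbors of $r$. We make it a patch by letting each outer vertex $v$ wish, on both of its sides, for the value that makes $rv$ good. This patch has weight zero. We apply Lemma~\ref{lem:prescribe} to the side $zy$ and the given values of $z$ and $y$. Here $d$ is the number of bad edges of the triangle $rzy$, so $d\le2$ and the weight becomes at most five.

Lemma~\ref{lem:patch} now extends the assignment to $T$. The inner faces of $T-r$ are not bad, and the sides other than $zy$ ensure that the inner faces at $r$ are not bad. The time spent on each block is linear in its size. \qed

\medskip
The theorem can be restated in the setting of correspondence coloring, introduced by Dvo\v{r}\'ak and Postle~\cite{DP}.

\begin{corollary}\label{cor:dp}
Suppose that each vertex of a planar graph has a list of two colors, and each edge has a matching between the lists of its ends. In linear time one can choose a color from every list so that no triangle has its three chosen colors pairwise matched.
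\end{corollary}
\begin{proof}
Identify each list with $\{0,1\}$ and extend each matching to a perfect matching. The matched pairs on an edge $e$ are then the bad pairs for one choice of $\sigma(e)$. Apply Theorem~\ref{th:signed}.
\end{proof}

Matching equal colors gives the theorem of Thomassen~\cite{Tho08}, together with a linear-time algorithm.

\section{Planar NAE 3-SAT with Conflicts}\label{sec:conf}

We now allow conflicts and prove our main result.

\begin{theorem}\label{th:main}
Let $\Phi$ be a planar NAE 3-SAT formula with three distinct variables in every clause and with at most five conflicts. Then $\Phi$ is satisfiable, and a satisfying assignment can be found in linear time.
\end{theorem}

Every clause vertex of a 3-connected SAT graph has three distinct neighbors, so this contains the theorem of~\cite{HMR}. It also extends to clauses with more than three distinct variables, since shortening a clause to three literals preserves planarity and creates no conflict.

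We prove satisfiability and the time bound separately, each for an arbitrary number $k$ of conflicts. Both proofs use the following graph.

\smallskip
\textbf{Majority graph:} Let $M$ be the planar graph obtained from $Q$ by merging parallel edges. Suppose that an edge $e$ of $M$ represents $p_e$ like-signed corners and $q_e$ other corners. Then $k=\sum_e p_eq_e$. Put $\sigma(e)=0$ if $p_e\ge q_e$, and $\sigma(e)=1$ otherwise.

Of the corners represented by $e$, exactly $\max(p_e,q_e)$ are tied precisely when $e$ is bad. The others are tied precisely when $e$ is good, and we call them \emph{minority corners}. Their total number is
\[
\mu=\sum_e\min(p_e,q_e)\le k .
\]
Bucket sorting constructs $M$ and $\sigma$ in linear time.

The next proof is the familiar averaging argument with the constant vector $1/3$, known from perfect matchings in cubic graphs~\cite{Edm}.

\begin{theorem}\label{th:sixth}
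A planar NAE 3-SAT formula with $k$ conflicts has an assignment that violates at most $\lfloor k/6\rfloor$ clauses.
\end{theorem}
\begin{proof}
For an edge $e$ of $M$, put $x_e=2/3$ if $\sigma(e)=0$ and $x_e=1/3$ otherwise. Every cycle of $M$ has at least three edges, and each contributes at least $1/3$ to the inequality of Lemma~\ref{lem:cut}. So there is a random cut that contains each edge $e$ with probability $x_e$. It gives a random assignment under which every edge of $M$ is bad with probability $1/3$.

A minority corner is then tied with probability $2/3$, and every other corner with probability $1/3$. If there are $m$ clauses, the expected number of tied corners is $m+\mu/3$. By~\eqref{eq:count}, the expected number of violated clauses is $\mu/6\le k/6$.
\end{proof}

For the algorithm we need an explicit form of the known reduction to perfect matching~\cite{DK,KKR}. Assume that the plane SAT graph $G$ is connected and contains a clause.

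\smallskip
\textbf{Matching graph:} For a face $F$ of $G$ with corners $1,\dots,\ell$, build a \emph{gadget} from disjoint triangles $u_it_iv_i$ for $1\le i\le\ell$ and edges $v_iu_{i+1}$ for $1\le i<\ell$. If necessary, attach a pendant vertex to $v_\ell$, so that the gadget has odd order exactly when $F$ is odd. We call $t_i$ the \emph{terminal} of corner $i$. The graph $H$ consists of all gadgets and one vertex for each clause, adjacent to the terminals of its three corners. It has size $O(n)$.

After any set of terminals is deleted from a gadget, the rest has a Hamiltonian path. So the rest has a perfect matching if and only if the number of deleted terminals has the same parity as $F$.

\begin{lemma}\label{lem:match}
An assignment that violates $v$ clauses yields a matching of $H$ that misses exactly $2v$ vertices. A perfect matching of $H$ yields a satisfying assignment. Both conversions take linear time.
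\end{lemma}
\begin{proof}
Given an assignment, delete the terminals of the tied corners from the gadgets. By Lemma~\ref{lem:parity}, the rest of each gadget has a perfect matching. Now match each clause vertex to the terminal of one of its tied corners. This leaves two terminals unmatched for every violated clause.

Conversely, given a perfect matching, let $X$ be the set of corners whose terminals are matched to clause vertices. Let $X_0$ be the set of like-signed corners. Both sets contain an odd number of corners of every clause, and they have the same parity in every face of $G$. Thus $X\mathbin{\triangle}X_0$ meets every face boundary of the connected plane multigraph $Q$ in an even number of edges. By planar duality it is a cut, and a traversal of $Q$ finds its two sides. Make one side true and the other false. The set of tied corners is then $X$, so every clause has exactly one tied corner.
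\end{proof}

\begin{theorem}\label{th:decide}
Given a planar NAE 3-SAT formula with $k$ conflicts, one can find a satisfying assignment, or decide that none exists, in $O((k+1)n)$ time.
\end{theorem}
\begin{proof}
We treat the components of the SAT graph separately. Apply Theorem~\ref{th:signed} to $M$. A violated clause without a minority corner would give a bad triangle. Hence the resulting assignment violates at most $\mu\le k$ clauses.

Lemma~\ref{lem:match} turns this assignment into a matching of $H$ that misses at most $2k$ vertices. After at most $k$ applications of Lemma~\ref{lem:aug}, we have a perfect matching or know that there is none. By Lemma~\ref{lem:match}, we obtain a satisfying assignment in the first case, and the formula is unsatisfiable in the second.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:main}.}
For $k\le5$, Theorem~\ref{th:sixth} shows that $\Phi$ is satisfiable, and Theorem~\ref{th:decide} finds a satisfying assignment in $O(n)$ time. \qed

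\section{Unsatisfiable Planar NAE 3-SAT}\label{sec:unsat}

We first show that 3-connectivity does not improve the constants in Theorems~\ref{th:main} and~\ref{th:sixth}. Formula~\eqref{eq:cube} is the case $j=1$ of the construction.

\begin{theorem}\label{th:tight}
For every $j\ge1$ there is a planar NAE 3-SAT formula with a 3-connected SAT graph and exactly $6j$ conflicts, in which every assignment violates at least $j$ clauses.
\end{theorem}
\begin{proof}
Take a plane triangulation $T$ with $2j+2$ vertices. It has $6j$ edges and $4j$ faces. Use its vertices as variables and put one clause in each face. The SAT graph $G$ has one quadrilateral face for each edge of $T$, and it has no other 4-cycles. Such a face is odd exactly when it is a conflict.

If all literals are positive, no face is odd. Negating one literal changes the parity of the two faces incident to the corresponding edge of $G$. Pair up the $6j$ faces, and for each pair negate the literals along a dual path between its members. All faces become odd, so there are exactly $6j$ conflicts. By Lemma~\ref{lem:parity}, every assignment has at least $6j$ tied corners. If it violates $v$ clauses, then~\eqref{eq:count} gives $4j+2v\ge6j$, and so $v\ge j$.

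To check 3-connectivity, delete at most two vertices of $G$. Every remaining clause still has a neighbor. Two remaining variables that are adjacent in $T$ still have a common neighbor, unless both clauses at that edge were deleted. So the remaining variables are connected in $G$, because $T$ stays connected after deleting at most two vertices, or after deleting one edge.
\end{proof}

This proof found more odd faces than clauses. Such an excess, in some subformula, is the only possible reason for unsatisfiability. For a set $S$ of clauses, let $G_S$ be the plane SAT graph obtained from $G$ by deleting all clause vertices outside $S$.

\begin{theorem}\label{th:char}
A NAE 3-SAT formula with a connected plane SAT graph $G$ is unsatisfiable if and only if, for some set $S$ of clauses, $G_S$ has more than $|S|$ odd faces.
\end{theorem}
\begin{proof}
A satisfying assignment has exactly $|S|$ tied corners in $G_S$. By Lemma~\ref{lem:parity}, every odd face of $G_S$ contains one of them. So a satisfiable formula has no such set $S$.

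Suppose that the formula is unsatisfiable. Then $H$ has no perfect matching. By Tutte's theorem~\cite{Tutte}, there is a vertex set $S$ such that $H-S$ has more than $|S|$ components of odd order. Choose $S$ as small as possible.

The neighborhood of a gadget vertex is covered by two cliques. Removing such a vertex from $S$ would therefore join it to at most two components, and would lower the number of odd components by at most one. By minimality, $S$ consists of clause vertices.

Deleting a clause vertex from $G$ merges exactly the faces that contain its corners. Hence the components of $H-S$ correspond to the faces of $G_S$. Modulo two, the order of a gadget equals the number of like-signed corners in its face. A clause outside $S$ contributes one vertex to its component, and its deletion removes an odd number of like-signed corners. Therefore a component has odd order exactly when the corresponding face of $G_S$ is odd.
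\end{proof}

\section{Positive NAE 3-SAT with Short Clauses or Crossings}\label{sec:pos}

Negations can simulate clauses of size two. This gives further results on positive formulas.

\begin{corollary}\label{cor:short}
Consider a positive planar NAE formula in which $b$ clauses have two distinct variables and all others have three. Its satisfiability can be decided in $O((b+1)n)$ time. If $b\le2$, it is satisfiable and a satisfying assignment can be found in linear time.
\end{corollary}
\begin{proof}
Replace each clause $(x,y)$ by $(x,y,w)$ and $(x,y,\overline w)$, where $w$ is a new variable. Both new clauses are satisfied exactly when $x\ne y$. The formula stays planar and has exactly $2b$ conflicts. Apply Theorems~\ref{th:main} and~\ref{th:decide}.
\end{proof}

The clauses $(x,y),(y,z),(z,x)$ show that satisfiability can fail for $b=3$.

\begin{corollary}\label{cor:cross}
A positive NAE 3-SAT formula with three distinct variables in every clause is satisfiable if its SAT graph can be drawn in the plane with at most two crossings.
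\end{corollary}
\begin{proof}
In a drawing with the fewest crossings, two crossing edges have no common end, so they belong to different clauses. We can therefore remove all crossings by deleting at most two edges, at different clauses. The shortened formula is satisfiable by Corollary~\ref{cor:short}, and its satisfying assignments also satisfy the original formula.
\end{proof}

Two crossings cannot be replaced by three. The seven lines of the Fano plane form an unsatisfiable positive formula. Its SAT graph is the Heawood graph, which has crossing number three.

\section{Conclusions}\label{sec:con}

For planar NAE 3-SAT with three distinct variables per clause, six is the smallest number of conflicts in an unsatisfiable formula. Below this threshold, a satisfying assignment can be found in linear time. Above it, the first step of the proof of Theorem~\ref{th:decide} gives in linear time an assignment with at most $k$ violated clauses, which is weaker than the bound of Theorem~\ref{th:sixth}.

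\bigskip\noindent
\textbf{Open Problem 1.} Can an assignment that violates at most $\lfloor k/6\rfloor$ clauses be found in $O(n)$ time, with a constant independent of $k$?

\bigskip
Our exact algorithm spends linear time on each of up to $k$ augmentations.

\bigskip\noindent
\textbf{Open Problem 2.} Can planar NAE 3-SAT with $k$ conflicts be decided deterministically in $O(n)+k^{O(1)}$ time?

\begin{thebibliography}{99}
\bibitem{BM} F. Barahona and A. R. Mahjoub. On the cut polytope. \emph{Math. Programming}, 36:157--173, 1986.
\bibitem{BBDL} T. Biedl, P. Bose, E. D. Demaine, and A. Lubiw. Efficient algorithms for Petersen's matching theorem. \emph{J. Algorithms}, 38:110--134, 2001.
\bibitem{BKL} P. Bose, D. Kirkpatrick, and Z. Li. Worst-case-optimal algorithms for guarding planar graphs and polyhedral surfaces. \emph{Comput. Geom.}, 26:209--219, 2003.
\bibitem{DDD} A. Darmann, J. D\"ocker, and B. Dorn. An even simpler hard variant of Not-All-Equal 3-SAT. arXiv:2412.03395, 2024.
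\bibitem{DS} P. F. Dietz and D. D. Sleator. Two algorithms for maintaining order in a list. In \emph{Proc. STOC}, pages 365--372, 1987.
\bibitem{DK} Z. Dvo\v{r}\'ak and M. Kupec. On planar Boolean CSP. In \emph{Proc. ICALP}, pages 432--443, 2015.
\bibitem{DP} Z. Dvo\v{r}\'ak and L. Postle. Correspondence coloring and its application to list-coloring planar graphs without cycles of lengths 4 to 8. \emph{J. Combin. Theory Ser. B}, 129:38--54, 2018.
\bibitem{Edm} J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{J. Res. Nat. Bur. Standards}, 69B:125--130, 1965.
\bibitem{GT} H. N. Gabow and R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. \emph{J. Comput. System Sci.}, 30:209--221, 1985.
\bibitem{HMR} M. M. Hasan, D. Mondal, and M. S. Rahman. Positive planar satisfiability problems under 3-connectivity constraints. arXiv:2108.12500, 2021.
\bibitem{Kant} G. Kant. A more compact visibility representation. \emph{Internat. J. Comput. Geom. Appl.}, 7:197--210, 1997.
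\bibitem{KKR} A. Kazda, V. Kolmogorov, and M. Rol\'inek. Even delta-matroids and the complexity of planar Boolean CSPs. \emph{ACM Trans. Algorithms}, 15(2), 2019. arXiv:1602.03124.
\bibitem{Moret} B. M. E. Moret. Planar NAE3SAT is in P. \emph{SIGACT News}, 19(2):51--54, 1988.
\bibitem{OpenAI} OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, \texttt{github.com/openai/math}, September 2026.
\bibitem{Pilz} A. Pilz. Planar 3-SAT with a clause/variable cycle. \emph{Discrete Math. Theor. Comput. Sci.}, 21(3), 2019. arXiv:1710.07476.
\bibitem{Schaefer} T. J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. STOC}, pages 216--226, 1978.
\bibitem{Sey} P. D. Seymour. Matroids and multicommodity flows. \emph{European J. Combin.}, 2:257--290, 1981.
\bibitem{SWK} W.-K. Shih, S. Wu, and Y. S. Kuo. Unifying maximum cut and minimum cut of a planar graph. \emph{IEEE Trans. Computers}, 39:694--697, 1990.
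\bibitem{Tho94} C. Thomassen. Every planar graph is 5-choosable. \emph{J. Combin. Theory Ser. B}, 62:180--181, 1994.
\bibitem{Tho08} C. Thomassen. 2-list-coloring planar graphs without monochromatic triangles. \emph{J. Combin. Theory Ser. B}, 98:1337--1348, 2008.
\bibitem{Tutte} W. T. Tutte. The factorization of linear graphs. \emph{J. London Math. Soc.}, 22:107--111, 1947.
\end{thebibliography}

\end{document}
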